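# Determining the Regularity Radius in Smoothed Polynomial Time for Patterns of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method is given for computing exactly the regularity radius $r^*$ of a sparse interval matrix, together with a nearest singular matrix. Every entry of the sparsity pattern is assumed to have a tolerance of at least $1/\varphi$ times its scale. The answer is always correct. Suppose that the scaled centers are independent with densities at most $\varphi$, and are given to sufficiently (polynomially) many bits. Then, with probability $1-\eta$, the running time is $(S\varphi/\eta)^{O(k)}$, where $S$ is the input length and $k$ is the treewidth of the pattern. This covers all band matrices of fixed bandwidth, with no assumption on signs, conditioning or strong regularity. The same bound holds for the exact hull of a regular linear interval system. Without randomness, determining $r^*$ is NP-hard for $k\le 7$. Unless NP = RP, a minor-closed class of patterns admits a smoothed polynomial method only if its treewidth is bounded.

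**Keywords:** interval matrices, regularity radius, interval hull, sparse matrices, smoothed analysis

**AMS subject classifications:** 65G40, 65F50, 68Q25

## 1 Introduction

Let $A^c$ and $R\ge0$ be real $n\times n$ matrices, $n\ge2$. The interval matrix $[A^c-R,A^c+R]$ is regular if all its members are nonsingular, and singular otherwise. Its regularity radius is

$$r^*=\min\{r\ge0:\ [A^c-rR,\,A^c+rR]\text{ is singular}\}.\tag{1.1}$$

Poljak and Rohn [13] proved that computing $r^*$ is NP-hard. Several methods have since been designed in the hope that hard inputs are rare. Jansson and Rohn [8] and Hartman and Hladík [6] search only some of the orthants. Kolev [9] encloses the left and right eigenvectors of an extremal matrix, fixes the entries whose signs are settled, and repeats. His method needs constant sign conditions and efficient solutions of linear interval systems, and he proposes sparse matrices as a next step.

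Sparsity alone is not enough. Tridiagonal regularity can be tested in linear time [1], which yields $r^*$ to any precision [6]. However, Colbrook and Stepaniants [5] have shown that the exact hull is NP-hard even for regular tridiagonal systems. General methods for bounded treewidth [3] give additive approximations at a cost polynomial in the inverse error, hence exponential in the number of digits.

This paper shows that hard inputs of bounded treewidth are rare in the sense of smoothed analysis [17]. We use the bounded-density model of Beier and Vöcking [2]. As in the study of sparse condition numbers [4], zeros are not perturbed.

Let $E$ be a set of $m$ matrix positions that includes those of some permutation matrix. Let $G$ be the bipartite graph whose nodes are the rows and columns and whose edges are the positions $e=(i,j)\in E$. Its treewidth is denoted by $k$. For half-bandwidth $p$ we have $k\le2p+1$. Given rational scales $s_e>0$, let $Z(z)$ have entries $s_ez_e$ on $E$ and zeros elsewhere. We consider

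$$A^c=Z(a),\qquad R=Z(\rho),\qquad |a_e|\le1,\qquad 1/\varphi\le\rho_e\le1,\tag{1.2}$$

where $\varphi\ge2$ is an integer.

**The smoothed model.** The pattern, the scales and the rational numbers $\rho_e$ in (1.2) are arbitrary. The $a_e$ are drawn independently from arbitrary densities on $[-1,1]$ bounded by $\varphi$, and are rounded to multiples of $2^{-\ell}$. The input length is $S$. For a failure probability $\eta\le1/2$ we require

$$\ell\ge m^{C_0}\log_2(\varphi/\eta),\tag{1.3}$$

where $C_0$ is an absolute constant.

For example, take any nominal matrix $A^0$ with pattern $E$, put $R=|A^0|$, and give each center a uniform relative error of at most $\sigma\le1/2$. This is the model with $s_e=2|A^0_e|$ and $\varphi=\lceil1/\sigma\rceil$. If the $\rho_e\in[0,1]$ are also drawn independently with densities at most $\varphi$, then $\rho_e\ge\eta/(m\varphi)$ for all $e$ with probability $1-\eta$. In that case the lower bound in (1.2) only costs a larger $\varphi$.

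In this model, $r^*$ and the interval hull are computed exactly in time $(S\varphi/\eta)^{O(k)}$ with probability $1-\eta$ (Theorems 4.1 and 4.2). Neither randomness nor bounded treewidth can be dropped (Theorems 5.1 and 5.2).

For the linear objectives of [2], exactness comes from an inverse polynomial gap between the two best solutions. Here no such gap is available, because eigenvectors can decay exponentially along the band. We must therefore estimate each entry relative to its own influence on $r^*$.

The use of both eigenvectors in a repeated cycle is prompted by [9], although no result of that paper is needed. Recentering the grid of a dynamic program is an old device [7]. So are correcting a value by an adjoint-weighted residual and reading a residual as a backward error [12].

Section 2 reduces the problem to bounding one entry of an inverse. Section 3 solves that problem, and Section 4 gives the algorithms. Hard examples are in Section 5, and concluding remarks in Section 6.

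## 2 Equivalent transformation

Put $f(z)=\det Z(z)$ and $Q(r)=\{z:|z_e-a_e|\le r\rho_e\text{ for all }e\}$. A box $Q\subset\mathbb R^E$ is *regular* if $f$ has no zero in it. We write $Q^{+\delta}=Q+[-\delta,\delta]^E$, and $\mathbf 1_i,\mathbf 1_e$ for unit vectors. Since $0\in Q(\varphi)$, we have $r^*\le\varphi$. All boxes given to our procedures lie in $[-2\varphi,2\varphi]^E$.

Fix a row $i_0$, a column $j_0$ and a rational $b_0\ne0$. Where $f\neq0$, define

$$x(z)=b_0Z(z)^{-1}\mathbf 1_{i_0},\qquad y(z)=Z(z)^{-T}\mathbf 1_{j_0},\qquad h(z)=x_{j_0}(z)=b_0y_{i_0}(z).\tag{2.1}$$

For $e=(i,j)$,

$$g_e(z):=\partial h/\partial z_e=-s_ey_i(z)x_j(z).\tag{2.2}$$

Both $f$ and $hf$ are affine in each coordinate. Hence $f^2g_e$ does not depend on $z_e$. In particular, $h$ is monotone in each coordinate on a regular box, and attains its maximum at a vertex.

Now choose $e_0=(i_0,j_0)\in E$, $b_0=s_{e_0}$ and $\lambda>0$. Put

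$$c=\lambda\lfloor a_{e_0}/\lambda\rfloor,\qquad \tau(r)=c-a_{e_0}+r\rho_{e_0},\qquad Q'(r)=Q(r)\cap\{z_{e_0}\ge c\}.$$

Let $P(r)$ be $Q(r)$ with its side $e_0$ replaced by $[c,c+\lambda]$, and let $\Phi(r)=\max_{P(r)}h$.

**Lemma 2.1** *If $r\rho_{e_0}\ge\lambda$ and $Q'(r)$ is regular, then $Q(r)$ is singular if and only if $\tau(r)\Phi(r)\ge1$.*

*Proof:* We have $P(r)\subset Q'(r)$ and $\tau(r)>0$. The points $z-t\mathbf 1_{e_0}$ with $z\in P(r)$ and $0\le t\le\tau(r)$ lie in $Q(r)$ and cover $Q(r)\setminus Q'(r)$. At these points $f(z-t\mathbf 1_{e_0})=f(z)(1-th(z))$. □

The next lemma shows that a suitable $e_0$ usually exists. It concerns the unrounded vector $a$. Note that $r^*(-a)=r^*(a)$.

**Lemma 2.2** *(a) Almost surely $|\partial_er^*|\ge1/m$ for some $e$. Given all coordinates except $a_e$, and a Borel set $B\subset\mathbb R$,*

$$\Pr\big(|\partial_er^*|\ge1/m,\ r^*\in B\big)\le4m\varphi|B|.\tag{2.3}$$

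*(b) There is a power of two $\lambda=(\eta/m\varphi)^{O(1)}$ for which the following holds with probability $1-\eta$. For some $e_0$ with $|\partial_{e_0}r^*|\ge1/m$, and after replacing $a$ by $-a$ if necessary,*

$$r^*\ge8\varphi\lambda\quad\text{and}\quad Q(r^*)^{+8\lambda}\cap\{z_{e_0}\ge a_{e_0}-8\lambda\}\text{ is regular}.\tag{2.4}$$

*Proof:* (a) The function $r^*(a)$ is the distance to $\{f=0\}$ in the norm $\max_e|v_e|/\rho_e$. It is Lipschitz, and is positive and differentiable almost everywhere. Moving towards a nearest zero shows that $\sum_e\rho_e|\partial_er^*|\ge1$.

A line in direction $e$ has at most one interval on which $f>0$ and one on which $f<0$. Within either, $\{r^*>r\}$ is defined by a family of inequalities affine in $a_e$, so it is an interval. Thus $r^*$ has at most two increasing and two decreasing pieces on the line. A change of variable on each piece gives (2.3).

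(b) Let $\kappa=\eta/(20m^2\varphi^2)$. By (a), $\Pr(r^*<2\varphi\kappa)\le8m^2\varphi^2\kappa$.

Call $a_e$ bad if $\partial_er^*\ge1/m$ but $r^*(a+\kappa\mathbf 1_e)<r^*(a)+\kappa^2$. Discard the last length $\kappa$ of each increasing piece. Cut what remains in $[-1,1]$ into at most $2/\kappa+2$ intervals of length at most $\kappa$. To the right of a bad point in such an interval, $r^*$ rises by less than $\kappa^2$. The bad points of the interval therefore have measure at most $m\kappa^2$, and all bad points have measure at most $6m\kappa$.

Sum over $e$ and over both signs of $a$. With probability $1-\eta$ we have, for a suitable sign and $e_0$,

$$r^*\ge2\varphi\kappa,\qquad r^*(a+\kappa\mathbf 1_{e_0})\ge r^*+\kappa^2.$$

Then $Q(r^*+\kappa^2/2)+\kappa\mathbf 1_{e_0}$ is regular. It contains the set in (2.4) when $\lambda\le\kappa^2/(16\varphi)$. □

## 3 Determination of an extreme entry of the inverse

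### 3.1 Outline of the method

We seek $h^*=\max_Qh$ on a regular box $Q$. One cycle has three stages.

*Stage 1.* Compute $\hat x=x(\hat z)$ and $\hat y=y(\hat z)$ at the current vertex $\hat z$.

*Stage 2.* Restrict each $x_j$ to two floating-point grids, one centered at $0$ and one at $\hat x_j$.

*Stage 3.* Use dynamic programming to maximize $x_{j_0}$, corrected by the $\hat y$-weighted residual, over all vertices and grid vectors with small residual.

Every cycle gives a valid enclosure of $h^*$. We show that it usually also halves the error, although the grids do not grow.

### 3.2 Discrete subproblems

Suppose that every $z_e$ and every $x_j$ ranges over a given set of at most $q$ rationals. Impose on each row $i$ one or two conditions

$$\Big|\sum_{e\ni i}p_e-b_i\Big|\le\varepsilon\max_{e\ni i}\mu_e.\tag{3.1}$$

Here $p_e$ and $\mu_e$ are tabulated functions of $(z_e,x_j)$ with $|p_e|\le q\mu_e$.

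**Lemma 3.1** *There is a set of "accepted" assignments which contains every solution of (3.1), and whose members satisfy (3.1) with $3\varepsilon$ in place of $\varepsilon$. In $(mq/\varepsilon)^{O(k)}$ operations one can test this set for emptiness and maximize over it a sum $\sum_eT_e$, where $T_e$ depends on $z_e$, $x_j$ and the maxima in (3.1) for row $i$.*

*Proof:* For each condition, label the row with the value $\mu$ of its maximum. There are at most $mq^2$ possible labels. Round each $p_e$ to a multiple of $\varepsilon\mu/m$, and accept if the rounded sum is within $2\varepsilon\mu$ of $b_i$. (If $\mu=0$, all $p_e$ vanish.) The partial sums take $O(m^2q/\varepsilon)$ values.

Compute a binary tree decomposition of width $O(k)$ [10], and assign each edge to one bag containing its ends. A state of a bag records $x_j$ for its columns. For its rows, it records the labels, the partial sums, and whether each maximum has been attained. Store the best partial objective for each state. Process edges one at a time, rejecting $\mu_e>\mu$. Add partial sums where branches meet, and test a row when it leaves the decomposition. □

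Let $F$ denote a set of binary floating-point numbers, including $0$, with relative precision $\varepsilon/(8m\varphi)$. Its exponent range is chosen to cover the rationals of polynomial length that occur below. Its size is polynomial in $\varphi/\varepsilon$ and the length of the data. Put

$$\mu_i(x)=\max_{e=(i,j)}s_e|x_j|.$$

**Lemma 3.2** *Let $Q$ be a rational box, with data of length $S'$. In time $(S'\varphi/\varepsilon)^{O(k)}$ one can either prove that $Q$ is regular or find a rational zero of $f$ in $Q^{+3\varepsilon}$.*

*Proof:* If $Q$ is singular, the values of $f$ at its vertices do not all have one strict sign. Then $f$ has a zero $z$ of polynomial length on a one-dimensional face or at a vertex. The matrix $Z(z)$ has a null vector of polynomial length with some component equal to $1$. Round this vector into $F$, and round $z$ to a grid in $Q$ of spacing at most $\varepsilon/(2m)$. The result satisfies $|(Z(z)x)_i|\le\varepsilon\mu_i(x)$ for all $i$.

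Apply Lemma 3.1 for each choice of the unit component. If nothing is accepted, $Q$ is regular. If $(z,x)$ is accepted, cancel the residual of each row by changing a coordinate $z_e$ at which $\mu_i(x)$ is attained. Each change is at most $3\varepsilon$. □

### 3.3 The basic cycle

**Procedure 3.1** The input is a regular rational box, a vertex $\hat z$ and an accuracy $\varepsilon\le1/2$.

1. Compute $\hat x=x(\hat z)$ and $\hat y=y(\hat z)$ exactly. Let $z$ range over the vertices and $\tilde x_j$ over $F\cup(\hat x_j+F)$.

2. Put $d=Z(z)\tilde x-b_0\mathbf 1_{i_0}$ and
$$\nu_i=\max_{e=(i,j)}s_e\big(|\tilde x_j-\hat x_j|+|z_e-\hat z_e||\tilde x_j|\big).$$
Impose the conditions
$$|d_i|\le\varepsilon\mu_i(\tilde x),\qquad|d_i|\le\varepsilon\nu_i.\tag{3.2}$$
The second has the form (3.1) because $d_i=\sum_js_e(z_e\tilde x_j-\hat z_e\hat x_j)$.

3. Let $\alpha_i$ be the indicator of $\mu_i(\tilde x)\le2\mu_i(\hat x)$, and $\beta_j$ the indicator of $|\tilde x_j|\le2|\hat x_j|$. Put
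$$T_0=(1-\beta_{j_0})\tilde x_{j_0},\qquad T_e=s_e\hat y_i(\beta_j\hat z_e-\alpha_iz_e)\tilde x_j,$$
$$\Lambda=\alpha_{i_0}h(\hat z)+T_0+\sum_eT_e.$$

4. Using Lemma 3.1, maximize $\Lambda+\varepsilon(|T_0|+\sum_e|T_e|)$. The terms belonging to $i_0$ and $j_0$ are attached to incident edges. Return the maximum $U$ and the vertex $z$ of a maximizing assignment.

Since $Z(\hat z)^T\hat y=\mathbf 1_{j_0}$, for arbitrary $\tilde x$, $\alpha$ and $\beta$ we have

$$\Lambda=\tilde x_{j_0}-\sum_i\alpha_i\hat y_id_i.\tag{3.3}$$

**Lemma 3.3** *The maximum of $h$ over the input box always lies in $[h(z),U]$.*

*Proof:* For any vertex $z'$, round whichever of $x_j(z')$ and $x_j(z')-\hat x_j$ is smaller in modulus. This gives a grid vector with

$$|\tilde x_j-x_j(z')|\le\frac{\varepsilon}{2m\varphi}\min(|\tilde x_j|,|\tilde x_j-\hat x_j|).$$

So $(z',\tilde x)$ satisfies (3.2). Keep its $\alpha$ and $\beta$, and replace $\tilde x$ by $x(z')$. Each term $T$ changes by at most $\varepsilon|T|$, and $\Lambda$ becomes $h(z')$ by (3.3). Hence $h(z')\le U$. □

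### 3.4 Main estimates

Fix $0<\lambda\le1$, an integer $N\ge1$ and $K\ge\max(m,\varphi,14/\lambda)$. Put $\gamma_0=2^{-N}$ and $\operatorname{gap}(z)=h^*-h(z)$. We write $X\lesssim Y$ for $|X|\le K^CY$, with an absolute constant $C$.

**Assumption 3.1.** The box $Q\subset[-2\varphi,2\varphi]^E$ has sides of length at least $\lambda$, the box $Q^{+3\lambda}$ is regular, and $|h|,|g_e|\le2^N$ on $Q$.

**Assumption 3.2.** For every maximizing vertex $z^*$ and every $e$, the numbers $g_e^*=g_e(z^*)$ and $w_e=|g_e^*|$ satisfy

$$w_e\le K(|h^*|+\gamma_0),\tag{3.4a}$$

$$|g_e(z)-g_e^*|\le K\sqrt{\gamma(w_e+\gamma)}\qquad\text{for }z\in Q,\ \gamma\ge\max(\operatorname{gap}(z),\gamma_0).\tag{3.4b}$$

Under Assumption 3.1, let $z\in Q^{+2\lambda}$. The function $f(z+\zeta)/f(z)$ is positive on $\{\pm\lambda\}^E$ and has mean $1$ there. Its coefficient of $\prod_{e\in J}\zeta_e$ is therefore at most $\lambda^{-|J|}$ in modulus. Consequently

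$$\Big|\frac{\partial_ef(z)}{f(z)}\Big|\le\frac1\lambda,\qquad\Big|\frac{f(z+\zeta)}{f(z)}-1\Big|\le\frac12\quad\text{for complex }\zeta\text{ with }|\zeta_e|\le\frac{\lambda}{4m}.\tag{3.5}$$

We first show that Assumption 3.2 rarely fails. The argument is a quantitative form of the almost everywhere differentiability of monotone functions.

**Lemma 3.4** *Fix a box and an edge $e$, and translate the box by $t\mathbf 1_e$, $|t|\le1$. The set of $t$ for which Assumption 3.1 holds but (3.4) fails at $e$ has measure $O(N/(\lambda K))$.*

*Proof:* Cover $[-1,1]$ by $O(1/\lambda)$ intervals of length $\lambda/4$. Suppose that one of them, $I$, contains a point $t_0$ satisfying Assumption 3.1. Put $I'=[t_0-\lambda/2,t_0+\lambda/2]$.

Each point $z$ of the box at $t_0$ gives a function $\psi(t)=h(z+(t-t_0)\mathbf 1_e)$ on $I'$. Since $f^2\psi'$ is constant, (3.5) gives

$$|\psi''|\le(2/\lambda)|\psi'|.\tag{3.6}$$

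In particular $|\psi|,|\psi'|=O(2^N)$. The optimal value $V=\max\psi$ is the maximum of finitely many monotone rational functions. It has at most two monotone pieces, and $V'$ jumps only upwards. Define

$$F_1=\operatorname{arsinh}(V/\gamma_0),\qquad F_2=\operatorname{arsinh}(V'/\gamma_0)+2t/\lambda.$$

By (3.6), $F_2$ is nondecreasing. Thus both functions have total variation $O(N)$ on $I'$.

Let $M=K/7\ge2/\lambda$. Apply Markov's inequality to $F_1'$, and the weak-type Hardy–Littlewood maximal inequality to the measure $dF_2$. For $t\in I$ outside a set of measure $O(N/M)$, the function $V$ is differentiable at $t$ and

$$|F_1'(t)|\le M,\qquad|F_2(t+u)-F_2(t)|\le M|u|\quad(t+u\in I').$$

At such a point $V'(t)=g_e^*$ for every maximizer, so the first inequality gives (3.4a).

Let $\gamma\ge\gamma_0$, $\omega=w_e+\gamma$ and $|u|\le1/(4M)$. The second inequality gives $|V'(t+u)-g_e^*|\le4M\omega|u|$, and hence

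$$V(t+u)\le V(t)+g_e^*u+2M\omega u^2.$$

Take $\psi$ with $\psi(t)\ge V(t)-\gamma$, and put $D=|\psi'(t)-g_e^*|$. By (3.6),

$$\psi(t+u)\ge\psi(t)+\psi'(t)u-M(\omega+D)u^2.$$

Since $\psi\le V$, a suitable sign of $u$ gives $D|u|\le\gamma+3M\omega u^2+MDu^2$. With $|u|=\sqrt{\gamma/\omega}/(4M)$ we obtain $D\le7M\sqrt{\gamma\omega}$, which is (3.4b). □

For the rest of this section both assumptions hold. Fix $z^*$, and put $x^*=x(z^*)$, $y^*=y(z^*)$ and $W=\max_ew_e$. Set

$$p=\frac{\lambda}{6mK},\qquad p'=\frac p{16m},\qquad\theta=\frac{p'}{4m}.$$

For $\gamma\ge\gamma_0$, write $\omega_e=w_e+\gamma$. A point $z+\delta$ is called *$\gamma$-close* if

$$z\in Q,\qquad\operatorname{gap}(z)\le\gamma,\qquad|\delta_e|\le\theta\sqrt{\gamma/\omega_e}\quad\text{for all }e.$$

Such points may lie outside $Q$. They will arise as backward errors of grid vectors.

**Lemma 3.5** *Every $\gamma$-close point $z'$ satisfies $g_e(z')-g_e^*\lesssim\sqrt{\gamma\omega_e}$. Moreover,*

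$$\partial_{e'}g_e(z^*)\lesssim\sqrt{\omega_e\omega_{e'}}.\tag{3.7}$$

*Proof:* Write $z'=z+\delta$ as above. For $u\ge\gamma$, let $E_u=\{e:\omega_e\le u\}$. Choose a box $B\subset Q$ with corner $z$ that has sides of length $p$ in the directions $E_u$ and is degenerate in the others. Let $M$ be the largest gap on $B$.

By (3.4b), $|g_e|\le3K(M+u)$ on $B$ for $e\in E_u$. Thus $M\le u+(M+u)/2$, so $M\le3u$. Applying (3.4b) again, for any $e'$ with $\omega_{e'}\ge u$ we get

$$g_{e'}-g_{e'}^*\lesssim\sqrt{u\omega_{e'}}\quad\text{on }B.\tag{3.8}$$

The function $(g_{e'}-g_{e'}^*)f^2$ is a polynomial of degree at most two in each variable. Interpolate it at the ends and the midpoint of each side of $B$. At complex points within $p'$ of an end, the moduli of the three Lagrange polynomials sum to at most $1+1/m$. Together with (3.5), this extends (3.8) to the polydisc of radius $p'$ about $z$ in the variables $E_u$, at the cost of a constant factor.

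Expand $h(z+\zeta)=\sum_Jh_J\zeta^J$ over multisets $J$ of edges. For $|J|\ge2$, let $e'$ and $e''$ be the members of $J$ with the largest and second largest $\omega$, counted with multiplicity. Cauchy's estimate for $g_{e'}$, with $u=\omega_{e''}$, gives

$$h_J\lesssim(p')^{-|J|}\sqrt{\omega_{e'}\omega_{e''}},$$

uniformly in $J$. The case $z=z^*$, $|J|=2$ is (3.7).

Put $v_e=\sqrt{\gamma/\omega_e}\le1$. For $e\in J$ we have $|\delta^{J-e}|\le\theta^{|J|-1}v_{e'}v_{e''}/v_e$. Therefore

$$g_e(z+\delta)-g_e(z)\lesssim\sqrt{\gamma\omega_e}\,\sum_{l\ge2}l\,(m\theta)^{l-1}(p')^{-l}\lesssim\sqrt{\gamma\omega_e}.$$

Adding (3.4b) finishes the proof. □

Lemma 3.5 controls the products $y_ix_j$. We now separate the factors. For a node $v$ of $G$, put $w_v=\max_{e\ni v}w_e$.

**Lemma 3.6** *There are $L,H=K^{O(1)}$ with the following property. Call a node or an edge heavy if its $w$ is at least $H\gamma$, and light otherwise. Let $z'$ be $\gamma$-close, $x'=x(z')$ and $y'=y(z')$.*

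*(a) For a heavy column $j$, $|x_j'/x_j^*-1|\le L\sqrt{\gamma/w_j}\le1/10$. The same holds for heavy rows and $y'$.*

*(b) For a heavy row $i$ and any edge $e=(i,j)$, $s_e|y_i^*||x_j'-x_j^*|\le L\sqrt{\gamma w_i}\le w_i/10$.*

*(c) Every vertex of $Q$ with gap at most $\gamma$ agrees with $z^*$ on the heavy edges.*

*Proof:* We first show that edges of large weight are connected to $i_0$ or $j_0$. Let $u\ge\gamma$. Let $\mathcal C$ be a component of the graph formed by the edges with $w_e>u$. Suppose that $\mathcal C$ contains an edge $e'$, but neither $i_0$ nor $j_0$.

Work at $z^*$, and let a dot denote $\partial_{e'}$. On the nodes of $\mathcal C$, put $\xi_j=\dot x_j/x_j$ and $\xi_i=-\dot y_i/y_i$. Along an edge of $\mathcal C$, (3.7) gives $\xi_j-\xi_i=\dot g_e/g_e\lesssim\sqrt{w_{e'}/u}$. Hence there is a number $\xi$ with $\xi_v-\xi\lesssim\sqrt{w_{e'}/u}$ throughout $\mathcal C$.

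Put $\pi=\dot x-\xi x$. From (2.1) and its derivative,

$$g_{e'}=\sum_{i\in\mathcal C}y_i(Z\pi)_i-\sum_{j\in\mathcal C}(Z^Ty)_j\pi_j.$$

Terms with both ends in $\mathcal C$ cancel. The rest have the form $\pm z_es_ey_i\pi_j$, where $e$ has exactly one end in $\mathcal C$, so that $w_e\le u$. If this end is $j$, then $|s_ey_i\pi_j|=w_e|\xi_j-\xi|$. If it is $i$, then $|s_ey_i\pi_j|\le|\dot g_e|+w_e|\xi_i-\xi|$. Both quantities are $\lesssim\sqrt{uw_{e'}}$. It follows that $w_{e'}\lesssim u$.

Consequently there is $H_0=K^{O(1)}$ such that every node with $w_v\ge H_0\gamma$ is joined to $i_0$ or $j_0$ by a path of edges with $w_e>w_v/H_0$. By Lemma 3.5, each edge of this path satisfies

$$\frac{y_i'x_j'}{y_i^*x_j^*}-1\lesssim\sqrt{\gamma/w_v}.$$

If also $w_v\ge2K\gamma$, then (3.4a) gives $|h^*|\ge W/(2K)$. Integrating Lemma 3.5 gives $h(z')-h^*\lesssim\sqrt{\gamma W}$. Thus

$$\frac{x'_{j_0}}{x^*_{j_0}}-1=\frac{y'_{i_0}}{y^*_{i_0}}-1=\frac{h(z')}{h^*}-1\lesssim\sqrt{\gamma/w_v}.$$

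The ratio at $v$ is a product of at most $2n$ such ratios or their reciprocals. For large $H$ this proves the first inequality of (a), with $L$ independent of $H$. The first inequality of (b) follows from $s_ey_i^*x_j'=-g_e(z')y_i^*/y_i'$, after enlarging $L$. Now take $H\ge100L^2$.

For (c), take also $H\ge8K^2$. Let $z$ be such a vertex and $e$ a heavy edge. By (3.4b), $g_e(z)$ has the sign of $g_e^*$ and modulus at least $w_e/2$. By optimality, $z_e^*$ is the endpoint to which this sign points. If $z_e$ were the other endpoint, we could move it inwards by $\lambda/2$. Since $f^2g_e$ stays constant, (3.5) shows that $h$ would rise by at least $\lambda w_e/9>\gamma$. This is impossible. □

Part (c) plays the role of the constant sign conditions of [9]. Here it is a conclusion, and it holds at every accuracy $\gamma\ge\gamma_0$.

**Theorem 3.1** *Let $Q$ satisfy Assumptions 3.1 and 3.2, and let $\varepsilon\le K^{-C_1}$ for a sufficiently large absolute constant $C_1$. Let $\tilde Q$ be a rational box whose endpoints differ from those of $Q$ by at most $\Delta\le3\varphi\varepsilon$. Apply Procedure 3.1 to $\tilde Q$ a total of $2N+2$ times, starting at any vertex and continuing from the vertex last returned. Then the final output satisfies*

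$$U-h(z)\lesssim\varepsilon\gamma_1,\qquad\gamma_1=\gamma_0+\Delta W.$$

*Proof:* Define the gap of a vertex of $\tilde Q$ to be that of the corresponding vertex of $Q$. Consider one cycle, with input $\hat z$ and maximizing assignment $(z,\tilde x)$. Put

$$\gamma=\max(\operatorname{gap}(z),\operatorname{gap}(\hat z),\gamma_1).$$

We have $\Delta^2(w_e+\gamma)\le2\Delta\gamma\le\theta^2\gamma/4$. So the displacement from $Q$ to $\tilde Q$ uses at most half of the allowance in the definition of closeness.

*The backward error.* In each row, cancel $d_i$ by changing one coordinate at which $\mu_i(\tilde x)$ is attained. This gives $\tilde z=z+\delta$ with $x(\tilde z)=\tilde x$ and

$$|\delta_e|\le3\varepsilon\min(1,\nu_i/\mu_i(\tilde x)).\tag{3.9}$$

A row with $\mu_i(\tilde x)=0$ needs no change.

Let $\Gamma\ge\gamma$ be least such that $|\delta_e|\le(\theta/2)\sqrt{\Gamma/(w_e+\Gamma)}$ for all $e$. It exists because $3\varepsilon<\theta/2$. The point $\hat z$ and the segment $[z,\tilde z]$ are $\Gamma$-close. We apply Lemmas 3.5 and 3.6 with $\Gamma$ in place of $\gamma$.

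For a heavy row, both $|y_i^*|\mu_i(\tilde x)$ and $|y_i^*|\mu_i(\hat x)$ lie in $[0.9w_i,1.1w_i]$. An edge of this row with $z_e\ne\hat z_e$ is light, so it satisfies $s_e|y_i^*\tilde x_j|\le2|g_e(\tilde z)|\lesssim\Gamma$. With Lemma 3.6(b), this gives $|y_i^*|\nu_i\lesssim\sqrt{\Gamma w_i}$. Using the second bound in (3.9) for heavy rows and the first for light rows, we obtain

$$\delta_e\lesssim\varepsilon\sqrt{\Gamma/(w_i+\Gamma)}.\tag{3.10}$$

Since $w_e\le w_i$ and $\varepsilon$ is small, all the inequalities defining $\Gamma$ are strict. By minimality, $\Gamma=\gamma$.

It follows that $\alpha_i=1$ for heavy rows and $\beta_j=1$ for heavy columns. For a light row,

$$\alpha_i|\hat y_i|\mu_i(\tilde x)\le2\max_{e\ni i}|g_e(\hat z)|\lesssim\gamma.\tag{3.11}$$

*The error in $\Lambda$.* By (3.3) and the mean value theorem, for some $z'\in[z,\tilde z]$,

$$\Lambda-h(z)=\sum_e\delta_e\big(g_e(z')+\alpha_is_e\hat y_i\tilde x_j\big).$$

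In a heavy row, the two terms in parentheses equal $g_e^*$ and $-g_e^*$ up to errors $\lesssim\sqrt{\gamma w_i}$. In a light row, both terms are $\lesssim\gamma$. By (3.10), $\Lambda-h(z)\lesssim\varepsilon\gamma$.

*The terms $T$.* Each of them is $\lesssim\gamma$, as the following cases show.

- If $\beta_j=1$ and $T_e\ne0$, then $\alpha_i=0$ or $z_e\ne\hat z_e$. So $e$ is light, and $T_e\lesssim|g_e(\hat z)|\lesssim\gamma$.
- If $\beta_j=0$, then $e$ is light. For a light row use (3.11). For a heavy row, $T_e\lesssim|g_e(\tilde z)|\lesssim\gamma$.
- If $T_0\ne0$, then $j_0$ is light, and $T_0=-\sum_{e\ni j_0}\tilde z_eg_e(\tilde z)\lesssim\gamma$.

We conclude that

$$U-h(z)\lesssim\varepsilon\gamma.\tag{3.12}$$

*Convergence.* At $z$ and at $z^*$, passing between corresponding vertices of $Q$ and $\tilde Q$ changes $h$ by $\lesssim\Delta(W+\gamma)\lesssim\gamma_1+\varepsilon\gamma$. Lemma 3.3 and (3.12) therefore give $\operatorname{gap}(z)\lesssim\gamma_1+\varepsilon\gamma$. For small $\varepsilon$ this implies

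$$\operatorname{gap}(z)\le\max\big(\operatorname{gap}(\hat z)/2,\ K^{O(1)}\gamma_1\big).$$

The initial gap is at most $2^{N+1}$. Hence $\gamma\lesssim\gamma_1$ in the last cycle, and (3.12) gives the result. □

## 4 Algorithms

**Procedure 4.1** (test of a rational $r\in(0,\varphi]$ with accuracy $\varepsilon$).

1. Apply Lemma 3.2 to $Q(r)$, and answer "regular" if it proves regularity. If $r\ge3\varphi\varepsilon$, apply it also to $Q(r-3\varphi\varepsilon)$, and answer "singular" if that call finds a zero.

2. Try both $a$ and $-a$, every $e_0$, and every power of two $\lambda\in[\varepsilon,1]$ with $r\rho_{e_0}\ge\lambda$. If Lemma 3.2 proves that $Q'(r)$ is regular, run $2N+2$ cycles of Procedure 3.1 on $P(r)$. Answer "regular" if $\tau(r)U<1$, and "singular" if $\tau(r)h(z)\ge1$.

3. Otherwise give no answer.

Every answer is correct by Lemmas 2.1, 3.2 and 3.3. Each answer "singular" supplies a rational zero of $f$ in $Q(r)$. In Step 2 this zero is $\pm(z-\mathbf 1_{e_0}/h(z))$.

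Suppose that $f(a)\ne0$. Then $f(a)f\ge0$ on $Q(r^*)$, and the minimum $0$ is attained at a vertex. Thus $r^*$ is a root of one of the polynomials $\det(A^c+rB)$ with $|B|=R$. Mahler's separation bound [11], applied to the square-free part of the product of any two of them, gives an explicit $N=S^{O(1)}$ such that distinct real roots of these polynomials differ by more than $6\cdot2^{-N}$. We also take $N\ge\ell$.

**Algorithm 4.1** (regularity radius).

0. If $f(a)=0$, return $r^*=0$. Otherwise set $r_1=0$ and $r_2=\varphi$, and store the zero $0\in Q(r_2)$.

1. Run Procedure 4.1 at both trisection points of $[r_1,r_2]$ with $\varepsilon=1/2,1/4,\dots$, until one of them receives an answer. Update $r_1$, or $r_2$ and the stored zero. Repeat while $r_2-r_1\ge6\cdot2^{-N}$.

2. Move the coordinates of the stored zero one at a time to endpoints of $Q(r_2)$, never increasing $f(a)f$. Write the matrix at the resulting vertex as $A^c+r_2B^*$.

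3. Return $B^*$ and the least positive root of $\det(A^c+rB^*)$, isolated by $[r_1,r_2]$.

**Theorem 4.1** *For every rational input (1.2), Algorithm 4.1 terminates with $r^*$ and, if $r^*>0$, a matrix $B^*$ such that $|B^*|=R$ and $A^c+r^*B^*$ is singular. In the smoothed model with (1.3), it uses $(S\varphi/\eta)^{O(k)}$ bit operations with probability at least $1-\eta$.*

*Proof:* Step 1 of Procedure 4.1 answers whenever $|r-r^*|>3\varphi\varepsilon$. One of the two trisection points has $|r-r^*|\ge2^{-N}$, so the algorithm terminates. The returned root lies in $[r^*,r_2]$, and equals $r^*$ by the choice of $N$.

Take $\lambda$ from Lemma 2.2(b). Call $a$ *good* if, for one of $\pm a$ and some $e_0$, condition (2.4) holds and $P(r^*)$ satisfies Assumption 3.2. Under (2.4), Assumption 3.1 also holds for $P(r^*)$. Indeed $h=\partial_{e_0}f/f$, so the coefficient bounds preceding (3.5) give $|h|\le1/\lambda$ and $|g_e|\le2/\lambda^2\le2^N$.

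*Good inputs are solved quickly.* Let $\varepsilon\le K^{-C}$ with $C$ large. It suffices to show that Procedure 4.1 answers when $\Delta=|r-r^*|$ lies in $[2^{-N},3\varphi\varepsilon]$.

By (2.4), $Q'(r)^{+3\varepsilon}$ is regular, so the cycles on $P(r)$ are carried out. Lemma 2.1 and continuity give $\tau(r^*)\Phi(r^*)=1$, and hence $\Phi(r^*)\ge1/\varphi$. The function $\Phi$ is nondecreasing, and $\tau$ has slope at least $1/\varphi$. Therefore

$$|\tau(r)\Phi(r)-1|\ge\Delta/\varphi^2.$$

Theorem 3.1, with $Q=P(r^*)$ and $\tilde Q=P(r)$, gives $\tau(r)(U-h(z))\lesssim\varepsilon\Delta$. For large $C$ this is less than $\Delta/\varphi^2$, so Step 2 answers. The total time is $(SK)^{O(k)}$.

*Unrounded inputs are usually good.* Fix the sign, $e_0$ and the value of $c$. The box $P(r)$ then does not involve $a_{e_0}$. Let $B$ be the set of $r\in[0,\varphi]$ for which $P(r)$ satisfies Assumption 3.1 but not Assumption 3.2.

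At $e_0$, (3.4) holds automatically, because $g_{e_0}=-h^2$ and $|h|\le1/\lambda$. For the other edges, Lemma 3.4 and Fubini's theorem give

$$\mathbb E|B|=O\big(m\varphi^2N/(\lambda K)\big).$$

Apply (2.3), and sum over the $O(m/\lambda)$ choices of sign, $e_0$ and $c$. The probability that $a$ is not good is at most

$$\eta+O\big(m^3\varphi^3N/(\lambda^2K)\big).$$

This is at most $2\eta$ for some $K=(S\varphi/\eta)^{O(1)}$.

*Rounding.* The good set is a union of $O(m/\lambda)$ semialgebraic sets. Each is defined by a formula with a bounded number of quantifier alternations, in which the number of variables, the number of polynomials and their degrees are $m^{O(1)}$. Quantifier elimination [14] turns such a formula into one with $2^{m^{O(1)}}$ polynomials of degree $2^{m^{O(1)}}$, whatever the real coefficients are.

Thus every axis-parallel line meets the good set in at most $2^{m^{O(1)}}/\lambda$ intervals or points. Round the coordinates of $a$ one at a time. Membership can change only if the current coordinate is within $2^{-\ell}$ of an endpoint. The total probability of this is at most $2^{m^{O(1)}-\ell}\varphi/\lambda\le\eta$, by (1.3). Replacing $\eta$ by $\eta/3$ completes the proof. □

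The same cycle gives the hull solutions that the second algorithm of [9] requires.

**Theorem 4.2** *Consider a square linear interval system whose matrix and right-hand side together follow the smoothed model with (1.3). Let $k$ be the treewidth of the matrix pattern. There is a deterministic algorithm that correctly reports either that the matrix is singular or the exact interval hull of the solution set. With probability at least $1-\eta$, it uses $(S\varphi/\eta)^{O(k)}$ bit operations.*

*Proof:* Use Algorithm 4.1 to decide whether $r^*>1$, and suppose that it is. Append the right-hand side as column $n+1$. Append also a row whose only entry is $z_0\in[1,2]$, on the diagonal. This gives a regular box $Q$ of treewidth at most $k+1$.

With $i_0=n+1$ and $b_0=\pm1$, we have $h=\xi/z_0$, where $\xi$ is plus or minus component $j_0$ of the solution. Thus $\max\xi$ equals $h^*$ if $h^*\ge0$, and $2h^*$ otherwise. The hull is obtained from $2n$ such problems.

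Choose $N=S^{O(1)}$ so that $|h|,|g_e|\le2^N$ on $Q$, and distinct values of $h$ at vertices differ by more than $2^{-N}$. This is possible by Cramer's rule, since $|f|$ is smallest at a vertex. For $\varepsilon=1/2,1/4,\dots$, run $2N+2$ cycles and stop when $U-h(z)\le2^{-N}$. Then $h(z)=h^*$ by Lemma 3.3. To ensure termination on all inputs, interleave this with an enumeration of the vertices.

By Theorem 3.1 with $\Delta=0$, it remains to check the two assumptions. For a suitable $\lambda=(\eta/m\varphi)^{O(1)}$, (2.3) shows that $r^*\in(1,1+4\varphi\lambda]$ has probability at most $\eta$. Outside this event, $Q^{+3\lambda}$ is regular whenever $Q$ is.

At the coordinate $z_0$ we have $g=-h/z_0$, which gives (3.4a). Also $|h^*||1/z_0-1/z_0^*|\le\operatorname{gap}(z)$, so $|g(z)-g^*|\le2\operatorname{gap}(z)$, which gives (3.4b).

At the other coordinates, use Lemma 3.4. For some $K=(S\varphi/\eta)^{O(1)}$, with probability $1-\eta$, Assumption 3.1 implies Assumption 3.2 in all $2n$ problems. Both probability estimates transfer to rounded data as in Theorem 4.1, and for rounded data the bounds by $2^N$ hold. Rescaling $\eta$ completes the proof. □

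## 5 Hard examples

Both examples use an acyclic network of gates with one source and one sink, to which a feedback arc from the sink to the source is added. An arc $u\to v$ of weight $t$ gives the matrix entry $-t$ at $(v,u)$. The diagonal entries have nominal value $1$.

Every directed cycle uses the feedback arc. So, for a nonzero diagonal, the determinant is the product of the diagonal entries times $1-\text{gain}$. Here the *gain* is the sum, over directed cycles, of the product of the arc weights divided by the product of the diagonal entries on the cycle.

**Theorem 5.1** *Determining $r^*$ for inputs (1.2) is NP-hard, even when $k\le7$ and all $\rho_e=1$.*

*Proof:* Let $p_1,\dots,p_q$ be positive integers with sum $P$. It is NP-complete to decide whether $\sum p_iu_i=0$ for some $u\in\{\pm1\}^q$ (the partition problem).

Use gates $U_i$ and $V_i$, and a central gate $C$. The arcs from the source to $U_i$ and from $V_i$ to the sink have center $0$ and radius $1$. The arcs $U_i\to V_i$, $U_i\to C$ and $C\to V_i$ have centers $3P^2$, $p_i$ and $-p_i$, and the feedback arc has center $1$. For these arcs and for the diagonal, the radius is the modulus of the center. Deleting the six nodes of $G$ that belong to the source, the sink and $C$ leaves paths, so $k\le7$.

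For $0<r\le1/2$, the gains attained on $Q(r)$ are

$$\kappa\,\frac{r^2}{(1-r)^2}\Big[\sum c_iu_iv_i-\kappa'\Big(\sum p_i'u_i\Big)\Big(\sum p_i''v_i\Big)\Big].$$

All parameters vary independently. We have $u_i,v_i\in[-1,1]$, and the ratios $c_i/(3P^2)$, $p_i'/p_i$, $p_i''/p_i$ range over $[1-r,1+r]$. The positive factors $\kappa$ and $\kappa'$ have maxima $(1+r)/(1-r)^2$ and $1/(1-r)$.

The bracket is maximized at sign vectors $u,v$. If $u\ne v$, it is at most $3P^2q(1+r)-6P^2+4.5P^2$. If $u=v$, the last two sums range independently over an interval of radius $rP$ centered at $\sum p_iu_i$. Minus their product is at most $r^2P^2$, and this value is attained exactly when the center is $0$. The largest gain is therefore at most

$$\Psi(r)=\frac{r^2(1+r)}{(1-r)^4}\Big[3P^2q(1+r)+\frac{r^2P^2}{1-r}\Big],$$

with equality if and only if a partition exists. The function $\Psi$ increases from $\Psi(0)=0$ to $\Psi(1/2)>1$. So a partition exists exactly when $r^*$ is the root of $\Psi(r)=1$ in $(0,1/2)$. Equality of these algebraic numbers can be tested in polynomial time. □

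Call a method *smoothed polynomial* on a class of patterns if it finds $r^*$ in time $(S\varphi)^{O(1)}$ with probability at least $3/4$, whenever $\ell$ exceeds a fixed polynomial in $m$ and $\log\varphi$.

**Theorem 5.2** *Assume NP $\ne$ RP, and let $\mathcal G$ be a minor-closed class of graphs. A smoothed polynomial method for the patterns with $G\in\mathcal G$ exists if and only if $\mathcal G$ has bounded treewidth.*

*Proof:* Sufficiency is Theorem 4.1. A minor-closed class of unbounded treewidth contains every planar graph [15], so it remains to treat planar patterns. As in [13], we reduce from the maximum cut problem.

Let $M$ be the Laplacian of a simple graph on $q$ vertices whose maximum cut has size $\chi\ge1$. Since $M$ is positive semidefinite, the maximum of $v^TMu$ over $u,v\in[-r,r]^q$ is $4\chi r^2$.

Use arcs of weight $u_j$ from the source to gates $U_j$, arcs $U_j\to V_i$ of weight $M_{ij}$, and arcs of weight $v_i$ from $V_i$ to the sink. Draw the network upwards with at most $q^4$ crossings, each involving two arcs. Replace each crossing by the standard linear crossover (cf. [16] for its Boolean form). It has gates for the inputs $x$ and $y$, a gate $t=x+y$, and output gates $t-x$ on the left and $t-y$ on the right. Put the weight $M_{ij}$ on the last arc of each wire.

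The nominal gain is still $v^TMu$. The drawing is now planar, and the feedback arc can pass around the outside. At each gate the incoming arcs are consecutive. Splitting each gate into its row and its column therefore shows that $G$ is planar.

A unit signal injected inside a crossover leaves it as at most two unit signals. Hence, for $|u_j|,|v_i|\le2$, the nominal matrix without the feedback arc has an inverse with entries of size $q^{O(1)}$.

Take $s_e=2q$. Give the source and sink arcs nominal value $0$ and $\rho_e=1/(2q)$, and take $\rho_e=1/\varphi$ elsewhere. Draw each $a_e$ uniformly from an interval of length $1/\varphi$ about its nominal value. By the Neumann series, for $r\le2$ the largest gain on $Q(r)$ differs from $4\chi r^2$ by at most $q^{O(1)}/\varphi$.

If $\varphi$ is a large enough fixed power of $q$, then $\chi$ is the integer nearest to $1/(2r^*)^2$, for every outcome. A smoothed polynomial method would thus give NP $\subseteq$ BPP, and hence NP = RP. □

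## 6 Concluding remarks

On patterns of bounded treewidth with tolerances as in (1.2), a small random perturbation of the centers makes both the regularity radius and the interval hull exactly computable in polynomial time. Randomness affects only the running time, so the method needs no hypothesis about simple eigenvalues. Planar patterns have treewidth $O(\sqrt n)$, and for them Theorem 4.1 gives the bound $(S\varphi/\eta)^{O(\sqrt n)}$.

The constants in the exponent are large, and no claim of practical speed is made. Two cases are not covered: nonzero entries known exactly, and entries that depend on shared interval parameters. Lemma 3.5 uses the freedom to move every entry of the pattern independently, so either extension would need a replacement for it.
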